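# Complete Graphical Criteria for Efficient Adjustment in Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Many covariate sets may satisfy the graphical criterion under which the adjustment formula identifies natural direct and indirect effects. We determine what the causal diagram implies about their relative precision. The setting has a binary treatment, one possibly vector-valued mediator, pretreatment covariates, arbitrary unmeasured variables, and nonparametric models with unrestricted finite state spaces.

We give a necessary and sufficient graphical condition for one valid set to have asymptotic variance no larger than another in every model. The answer differs sharply from that for total effects. Every valid set without redundant members is, in some model, better than all other such sets by an arbitrarily large factor. An optimal set exists if and only if a single d-separation holds.

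We then recover optimality by changing the formula. Suppose the full covariate set is valid and its non-redundant members cause the mediator or outcome other than through treatment. Then one estimator, read from the diagram, is at least as efficient as every member of a class of two-stage formulas that includes adjustment for each valid set. Under the same condition we characterize exactly the covariates that must be recorded to match that class.

**KEYWORDS:** adjustment, asymptotic variance, causal diagrams, covariate selection, mediation, natural direct and indirect effects

## 1. Introduction

Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are commonly estimated by inserting a set of covariates into the mediation formula (Imai et al., 2010; Tchetgen Tchetgen and Shpitser, 2012). Shpitser and VanderWeele (2011) gave a graphical criterion for the sets that may be used. It usually admits many sets. These give the same answer in the population, but their standard errors can be very different.

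For total effects, the choice among valid sets is well understood. Removing predictors of treatment alone cannot hurt, and neither can adding predictors of the outcome alone. When all variables are measured, the diagram singles out a set that is optimal in every model (Rotnitzky and Smucler, 2020; Henckel et al., 2022). Runge (2021) and Smucler et al. (2022) study unmeasured variables, and Guo et al. (2023) determine which variables carry information about a total effect. For mediation, the closest work we know is that of Diop et al. (2021). They examine pure predictors of treatment, mediator and outcome in linear regression, and find that outcome predictors again improve precision.

Three questions remain for the nonparametric models that motivated natural effects. When does the diagram guarantee that one valid set is at least as good as another? When is there a best set? If there is none, what should be measured, and how should it be used?

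We answer the first two for every diagram with a binary treatment, a single (possibly vector-valued) mediator node and pretreatment covariates, over models with arbitrary finite state spaces. The diagram justifies discarding covariates that are redundant for both mediator and outcome. It orders no two of the sets that remain. In particular, adding a pure outcome predictor can increase the variance by an arbitrarily large factor. We answer the third question under an additional graphical condition, which holds, for example, when a valid set exists and all pretreatment variables are measured.

Sections 2 and 3 introduce the graphs and estimators, and Section 4 recalls the theory for total effects. Section 5 compares adjustment sets. Section 6 gives the improved formula and the covariates it requires. Section 7 discusses limitations. Technical tools and proofs are in the appendices.

## 2. Preliminaries on Graphs

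Let $G$ be a directed acyclic graph with a treatment $A\in\{0,1\}$, a mediator $M$ and a real outcome $Y$. Throughout, $G$ has directed paths from $A$ to $M$, from $M$ to $Y$, and from $A$ to $Y$ avoiding $M$. Proper descendants of $Y$ play no role and are deleted. A set $W$ of non-descendants of $A$, the *covariates*, is available for adjustment. All remaining nodes are treated as unmeasured.

A *model* is a system of nonparametric structural equations for $G$ with independent errors and finite state spaces, in which $(W,A,M,Y)$ has a strictly positive law. Except for that of $A$, state spaces may vary between models.

Let $G^\circ$ be $G$ without the arrows leaving $A$ and $M$. We write $An(X)$ for the ancestors of $X$ in $G^\circ$, including $X$. The statement $X\perp X'\mid Z$ means that $Z$ d-separates $X\setminus Z$ from $X'\setminus Z$ in $G^\circ$. Probabilistic independence is written $\perp\!\!\!\perp$.

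**Definition 1 (Valid set).** A set $C\subseteq W$ is valid if $A\perp M\mid C$, $A\perp Y\mid C$ and $M\perp Y\mid C$.

For pretreatment covariates this is the criterion of Shpitser and VanderWeele (2011), because a collider descending from $A$ is never opened by $C$. We assume that a valid set exists.

**Definition 2 (Boundary and core).** For $T\in\{A,M,Y\}$ and $Z\subseteq W$, let

$$bd_T(Z)=\{V\in Z: T\not\perp V\mid Z\setminus\{V\}\},\qquad core(Z)=bd_M(Z)\cup bd_Y(Z).$$

A valid set is *irreducible* if it equals its core.

The core of a valid set is valid and irreducible (Lemma 1).

**Definition 3 (Screening).** A set $Z$ screens $T$ from $Z'$ if

$$T\perp B'\mid Z\cap An(\{T\}\cup B'),\qquad\text{where } B'=bd_T(Z').$$

## 3. Natural Effects and Their Estimators

Put $\psi_{a,a^*}=E[Y_{a,M_{a^*}}]$. The target $\theta$ is any one of the mean $\psi_{1,0}$, the natural direct effect $\psi_{1,0}-\psi_{0,0}$, and the natural indirect effect $\psi_{1,1}-\psi_{1,0}$. Every result below holds for each of the three.

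For $Z\subseteq W$, write

$$\pi_a(Z)=P(A=a\mid Z),\quad p_a(m\mid Z)=P(M=m\mid A=a,Z),\quad b_a(m,Z)=E[Y\mid A=a,M=m,Z].$$

For a valid set $C$, the adjustment formula is

$$\psi_{a,a^*}=E\Big[\sum_m p_{a^*}(m\mid C)\,b_a(m,C)\Big].\tag{1}$$

Pearl (2001, 2014) observed that the set justifying cross-world independence need not be the set used in the two regressions. We use the following version of his idea.

**Definition 4 (Valid triple).** Covariate sets $(S,Z_M,Z_Y)$ with $S\subseteq Z_M\cap Z_Y$ form a valid triple if

$$M\perp Y\mid S,\qquad M\perp\{A,Y\}\mid Z_M,\qquad Y\perp\{A,M\}\mid Z_Y.$$

A valid triple gives the *two-stage formula*

$$\psi_{a,a^*}=E\Big[\sum_m f(m,S)\,g(m,S)\Big],\tag{2}$$

where $f(m,S)=E[p_{a^*}(m\mid Z_M)\mid S]$ and $g(m,S)=E[b_a(m,Z_Y)\mid S]$. The triple $(C,C,C)$ recovers (1). In a contrast, the same set or triple is used for both terms.

More generally, a *formula based on* $D\subseteq W$ is a continuously differentiable function $F$ of the positive law of $(D,A,M,Y)$, defined for each choice of state spaces, that equals $\theta$ in every model. Evaluating $F$ at the empirical law gives an asymptotically normal estimator. Its asymptotic variance $\sigma^2(F)$ is the variance of its influence function. We write $\sigma^2(C)$ when $F$ is (1). This is the nonparametric efficiency bound of Tchetgen Tchetgen and Shpitser (2012) for data $(C,A,M,Y)$.

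## 4. Efficient Adjustment for Total Effects

The following results are due to Rotnitzky and Smucler (2020) for nonparametric estimators and to Henckel et al. (2022) for least squares. We quote them for comparison only.

**Theorem A.** Let $C$ and $C'$ be adjustment sets for the total effect. Suppose that, in $G$, the set $C'$ d-separates $A$ from $C\setminus C'$, and $C\cup\{A\}$ d-separates $Y$ from $C'\setminus C$. Then $C$ is at least as efficient as $C'$ in every model.

**Theorem B.** Let $O_{tot}$ consist of the non-descendants of $A$ that are parents of some node, other than $A$, on a directed path from $A$ to $Y$. If $O_{tot}$ is measured, it is an adjustment set for the total effect and is at least as efficient as any other in every model.

Neither result carries over to (1). Take the diagram with arrows $A\to M\to Y$, $A\to Y$ and $V\to Y$. Both $\emptyset$ and $O_{tot}=\{V\}$ are valid. Let $A$ be a fair coin, let $M,V,e$ be fair signs, all independent, and put $Y=(2A-1)MV+se$. The influence function (3) of Appendix A gives these variances, which strictly positive models approach arbitrarily closely.

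| Formula | Direct effect | Indirect effect |
|---|---|---|
| (1) with $C=\emptyset$ | $4+4s^2$ | $0$ |
| (1) with $C=\{V\}$ | $8+4s^2$ | $4$ |
| (2) with $(\emptyset,\emptyset,\{V\})$ | $4s^2$ | $0$ |

Adjusting for the outcome predictor is harmful, although treatment and mediator are perfectly balanced. Putting $V$ in the outcome regression forces (1) to estimate the mediator distribution separately within strata of $V$. The resulting errors are multiplied by the interaction of $M$ with $V$. For small $s$, the last row improves on both valid sets for the direct effect by an arbitrarily large factor.

## 5. Efficient Adjustment for Natural Direct and Indirect Effects

Our first result decides every uniform comparison between two valid sets.

**Theorem 1.** Let $C$ and $C'$ be valid. Then $\sigma^2(C)\le\sigma^2(C')$ in every model if and only if

(i) $core(C)=core(C')$, and

(ii) $C'$ screens $A$ from $C$.

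In particular, replacing a valid set by its core never loses precision. The next result shows that no core can be ruled out in advance.

**Theorem 2.** Let $K$ be an irreducible valid set and let $L>0$. There is a model, with $A$ independent of the covariates, in which

$$\sigma^2(C)>L\,\sigma^2(K)$$

simultaneously for all valid sets $C$ with $core(C)\ne K$.

Thus, when there are two irreducible valid sets, no choice of set made from the diagram alone is guaranteed to come within a constant factor of the best one.

**Corollary 1.** Let $C_\cap$ and $C_\cup$ be the intersection and union of all valid sets. The following are equivalent:

(a) some valid set is at least as efficient as every other in every model;

(b) there is exactly one irreducible valid set;

(c) $\{M,Y\}\perp C_\cup\mid C_\cap$.

When they hold, $C_\cap$ is optimal. Condition (c) can be checked in polynomial time.

For a positive example, add to the three arrows among $A,M,Y$ a common cause $V_1$ of $M$ and $Y$ and a cause $V_2$ of $A$ alone. Then $C_\cap=\{V_1\}$ and $C_\cup=\{V_1,V_2\}$, so $\{V_1\}$ is optimal.

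For a negative example, add instead the path

$$M\leftarrow V_1\to V_2\to\cdots\to V_n\to Y,\qquad n\ge2.$$

Every nonempty set of covariates is valid, and its core consists of its first and last members. Each of the $n(n+1)/2$ singletons and pairs is far better than all the others in some model.

## 6. A Formula at Least as Efficient as Every Adjustment Set

Put $O_M=bd_M(W)$, $O_Y=bd_Y(W)$ and $O=O_M\cup O_Y$. This section uses the following assumption.

**Condition 1.** $W$ is valid and $O\subseteq An(\{M,Y\})$.

Condition 1 holds if $O_{tot}$ is measured, in which case $O=O_{tot}$. It also holds, whatever the unmeasured variables, if $W\subseteq An(\{M,Y\})$ (Lemma 5).

**Definition 5 (Necessary covariates).** Let $N$ be the union of $O$ and all inclusion-minimal sets $S\subseteq W$ with $M\perp Y\mid S$.

The members of these minimal sets are mediator–outcome confounders in the spirit of the definition of VanderWeele and Shpitser (2013).

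Let $\Gamma$ be the moral graph of $G^\circ$ restricted to $An(\{M,Y\})$. Choose any $D$ with

$$N\subseteq D\subseteq W\cap An(\{M,Y\}).$$

Taking the largest such $D$ avoids listing minimal sets. Join two members of $D$ if $\Gamma$ has a path between them with no interior node in $D$, and call the resulting graph $H$. Let $q$ be the maximum likelihood fit to the law of $D$ in the graphical log-linear model for $H$. Define $F^*$ by using, for each term $\psi_{a,a^*}$ of $\theta$,

$$\sum_o q(o)\sum_m p_{a^*}(m\mid o_M)\,b_a(m,o_Y).$$

Each regression now has its own covariates, and their joint law is estimated using the diagram.

**Theorem 3.** Under Condition 1, $F^*$ is a formula based on $D$. In every model, $\sigma^2(F^*)\le\sigma^2(F)$ for every two-stage formula $F$. In particular, $\sigma^2(F^*)\le\sigma^2(C)$ for every valid set $C$.

**Corollary 2.** Under Condition 1, if $M\perp Y\mid O_M\cap O_Y$, then the triple $(O_M\cap O_Y,O_M,O_Y)$ is valid and is optimal among valid triples in every model.

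Our last result shows that no member of $N$ can be spared.

**Theorem 4.** Assume Condition 1 and let $D\subseteq W$. Some formula based on $D$ is at least as efficient as every two-stage formula in every model if and only if $N\subseteq D$. If $N\not\subseteq D$, then for every $L>0$ there are a model and a two-stage formula $F_0$ such that $\sigma^2(F)>L\,\sigma^2(F_0)$ for all formulas $F$ based on $D$.

In the chain example of Section 5, recording $V_1$ and $V_n$ suffices to match every adjustment set for the total effect. To match every two-stage formula for a natural effect, all $n$ covariates must be recorded. The formula $F^*$ uses them by fitting a Markov chain.

## 7. Discussion

The adjustment formula uses one set for three tasks: predicting the mediator, predicting the outcome, and describing the dependence between those predictions. Theorems 1 and 2 show that the diagram cannot resolve the conflict between these tasks. Theorem 3 separates them. Under Condition 1, the set $N$ then takes over the role that $O_{tot}$ has for total effects, as the smallest set that must be recorded.

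Several limits should be kept in mind. We treat one mediator node, pretreatment covariates and finite state spaces. The necessity proofs allow large state spaces, and the unbounded factors in Theorems 2 and 4 may require small treatment or mediator probabilities. Further comparisons can hold in restricted classes of models, such as the linear regressions of Diop et al. (2021).

We do not claim that $F^*$ attains the semiparametric bound of the full graphical model, which can exploit other independences. The analogue of Theorem 4 without Condition 1 is left open.

## Appendix A (Technical Preliminaries)

We use the following standard facts.

- D-separation satisfies decomposition, weak union, contraction and intersection. Two sets are d-separated exactly when each pair of their members is (Pearl, 1988).
- $X\perp X'\mid Z$ holds exactly when $Z$ separates $X$ from $X'$ in the moral graph on $An(X\cup X'\cup Z)$ (Lauritzen, 1996).
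- An independence that holds in all finite systems for a graph is a d-separation (Meek, 1995).
- If $I\subseteq Z\subseteq R$ and $X\perp X'\mid Z$, then $X\perp X'\mid R\cap An(X\cup X'\cup I)$ (van der Zander et al., 2019).

Validity is equivalent to $M\perp\{A,Y\}\mid C$ together with $Y\perp\{A,M\}\mid C$. The last fact therefore gives an *ancestral test*: a valid set between $I$ and $R$ exists exactly when $R\cap An(\{A,M,Y\}\cup I)$ is valid. It also shows that minimal separators of $M$ and $Y$ lie in $An(\{M,Y\})$.

**Identification.** Feed fixed values $a,m$ to the children of $A,M$. The resulting system is Markov with respect to $G^\circ$ and contains $(W,A,M_a,Y_{a,m})$; this is the node splitting of Richardson and Robins (2013). By consistency, $M\perp A\mid Z$ gives $p_a(m\mid Z)=P(M_a=m\mid Z)$. Likewise, if $Y\perp\{A,M\}\mid Z$, then the law of $Y$ given $(a,m,Z)$ is that of $Y_{a,m}$ given $Z$.

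If $M\perp Y\mid S$, no descendant of $A$ is a common ancestor of $M$ and $Y$ in $G^\circ$, since covariates could not block the resulting path. We may then feed $a^*$ to the ancestors of $M$ and $a$ to the other nodes. This gives $M_{a^*}\perp\!\!\!\perp Y_{a,m}\mid S$, and (1) and (2) follow.

**Influence functions.** Differentiating the three factors $P(S=s)$, $f$ and $g$ in (2) gives

$$\begin{aligned}\varphi={}&\frac{1(A=a)f(M,S)}{\pi_a(Z_Y)\,p_a(M\mid Z_Y)}\{Y-b_a(M,Z_Y)\}\\&+\frac{1(A=a^*)}{\pi_{a^*}(Z_M)}\Big\{g(M,S)-\sum_m p_{a^*}(m\mid Z_M)g(m,S)\Big\}\\&+\sum_m\{f(m,S)b_a(m,Z_Y)+p_{a^*}(m\mid Z_M)g(m,S)-f(m,S)g(m,S)\}-\psi_{a,a^*}.\end{aligned}\tag{3}$$

For a single set $C$, the influence function of $\theta$ thus has the form $\sum_a 1(A=a)u_a/\pi_a(C)+u(C)$, with $E[u_a\mid A=a,C]=0$. Up to centering, $u_a$ and $u$ are determined by the law of $(M,Y)$ given $(A,C)$.

Suppose in addition that $A\perp\!\!\!\perp W$ and that $Y=0$ when $A=0$. Let $\kappa=1$ for the indirect effect and $\kappa=0$ otherwise. Write

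$$\rho=\frac{p_0(M\mid C)}{p_1(M\mid C)},\quad b=b_1(M,C),\quad v=Var(Y\mid A=1,M,C),\quad \mu_a=E[b\mid A=a,C].$$

Splitting (3) into orthogonal terms gives

$$\sigma^2(C)=\frac{E[(\rho-\kappa)^2v\mid A=1]}{\pi_1}+\frac{E\,Var(b\mid A=0,C)}{\pi_0}+\kappa\frac{E\,Var(b\mid A=1,C)}{\pi_1}+Var(\mu_0-\kappa\mu_1).\tag{4}$$

Finally, let $\varphi_F$ be the influence function of $F$. Along a smooth path of laws with score $s$, we have $dF/dt=E[\varphi_Fs]$. Hence

$$\sigma^2(F)\ge (dF/dt)^2/E[s^2].\tag{5}$$

## Appendix B (Proofs)

**Lemma 1.** The set $bd_T(Z)$ is the least $B\subseteq Z$ with $T\perp Z\mid B$. If $bd_T(Z)\subseteq Z'\subseteq Z$, then $bd_T(Z')=bd_T(Z)$. The core of a valid set is valid and irreducible.

*Proof.* The subsets $B$ with $T\perp Z\mid B$ are closed under enlargement within $Z$ by weak union, and under intersection by the intersection property. So there is a least one. It omits $V$ exactly when $T\perp V\mid Z\setminus\{V\}$.

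For the second claim, decomposition gives $bd_T(Z')\subseteq bd_T(Z)$. Contraction of $T\perp Z'\mid bd_T(Z')$ with $T\perp Z\mid Z'$ gives the reverse inclusion.

Let $C$ be valid with core $K$. Contraction of $M\perp C\mid K$ with $M\perp\{A,Y\}\mid C$ gives $M\perp\{A,Y\}\mid K$, and the same argument applies to $Y$. Irreducibility follows from the second claim. ∎

**Lemma 2.** If each of $Z,Z'$ screens $T$ from the other, then $bd_T(Z)=bd_T(Z')$.

*Proof.* Call the boundaries $B,B'$ and put $S=Z\cap An(\{T\}\cup B')$. In every finite system for $G^\circ$, mutual information satisfies

$$I(T;Z)\ge I(T;S)=I(T;S\cup B')\ge I(T;B')=I(T;Z').$$

By symmetry, equality holds throughout. Completeness of d-separation gives $T\perp Z\mid S$ and $T\perp S\mid B'$.

By Lemma 1, the first statement implies $bd_T(S)=B$. Also, each of $S$ and $B'$ separates $T$ from $S\cup B'$. Lemma 1 therefore gives $B=bd_T(S)=bd_T(S\cup B')=bd_T(B')=B'$. ∎

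The next construction adapts the parity models of Shpitser and VanderWeele (2011, Appendix B). A *sign* is a variable with values $\pm1$. A node may hold a vector of signs, and a node holding none is constant.

**Lemma 3.** If $Z$ does not screen $T$ from $Z'$, there is a finite system for $G^\circ$ in which $T$ can compute from its parents a fair sign $\xi$ that is a function of $Z'$ and independent of $Z$.

*Proof.* Let $B'=bd_T(Z')$. The moral graph on $An(\{T\}\cup B')$ has a path $T,v_1,\dots,v_k$ that avoids $Z$ and ends in $B'$. Since $T$ has no children in $G^\circ$, $v_1$ is a parent of $T$. Give each $v_j$ an independent fair sign $x_j$.

For $j<k$, some node of the ancestral set has both $v_j$ and $v_{j+1}$ among itself and its parents. Let it compute $d_j=x_jx_{j+1}$, and copy $d_j$ along a directed path to $\{T\}\cup B'$. Each copy occupies its own coordinate, so paths may overlap. Let $J$ index the signs sent to $T$, and put

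$$\xi=x_1\prod_{j\in J}d_j=x_k\prod_{j\notin J}d_j.$$

The first expression is available to $T$ and the second to $B'$. Reversing all the $x_j$ preserves the law and every $d_j$, but reverses $\xi$. The set $Z$ holds only copies of the $d_j$. So $\xi$ is fair and independent of $Z$. ∎

In all constructions below, the value of $A$ is copied along directed paths to $M$ and, avoiding $M$, to $Y$. The value of $M$ is copied to $Y$. No covariate is affected. The conditional laws of $A$ and $M$ given their parents will always be strictly positive.

To obtain a model we *add noise*: reverse each stored copy of a $d_j$ independently with probability $\delta$, and with probability $\delta$ replace $Y$ by a uniform draw from its range. The law of $(W,A,M,Y)$ is then strictly positive. The reversal argument for independence in Lemma 3 still applies.

**Lemma 4.** In these constructions, the variance of any linear combination of the functions (3) converges to its noiseless value as $\delta\to0$.

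*Proof.* The denominators in (3) are bounded away from zero uniformly in $\delta$, so the functions are uniformly bounded. They converge at every point with positive limiting probability. The other points have total probability tending to zero. ∎

**Proof of Theorem 2.** Consider a valid $C$ with $core(C)\ne K$. Then $bd_T(C)\ne bd_T(K)$ for some $T\in\{M,Y\}$. By Lemmas 2 and 3, there is a system with a sign at $T$ that is a function of one of $C,K$ and independent of the other.

Take one such system, called a *block*, for each $C$. Run the $n$ blocks independently in separate coordinates, and write $\xi_j$ for the sign of block $j$.

Let $A$ be independent of the blocks, with $\pi_0=\epsilon^2$. The mediator is a vector whose coordinates use independent errors. Its coordinate $M^0$ equals $A$ with probability $1-\epsilon$ and $1-A$ otherwise. Block $j$ supplies a further coordinate $M^j$ and a term $Y^j$ as follows.

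| Type | Sign at | Function of | $M^j$ | $Y^j$ |
|---|---|---|---|---|
| 1 | $Y$ | $K$ | none | $\xi_j$ |
| 2 | $Y$ | $C$ | a fresh fair sign | $\sqrt\epsilon\,M^j\xi_j$ |
| 3 | $M$ | $K$ | $\xi_j$, reversed with probability $\epsilon^2$ | $M^j$ |
| 4 | $M$ | $C$ | $(2A-1)\xi_j$, reversed with probability $\epsilon$ | $0$ |

Put $Y=A(\sqrt\epsilon\,e+\sum_jY^j)$, where $e$ is a fresh fair sign.

Given $A$ and any covariate set, the blocks remain independent. Hence the conditional variances in (4) add over blocks, and $\rho$ is a product of one factor per mediator coordinate. Given $A=1$ and the covariate set, each factor has mean one, and so second moment at least one. The factor for $M^0$ has second moment

$$r=\frac{(1-\epsilon)^2}{\epsilon}+\frac{\epsilon^2}{1-\epsilon}\sim\frac1\epsilon.$$

Note also that $E[(\rho-\kappa)^2\mid A=1]=E[\rho^2\mid A=1]-\kappa$.

For the set $K$, all other factors of $\rho$ equal one. Moreover $v\le(n+1)\epsilon$, $Var(b\mid A,K)\le4n\epsilon^2$ and $|b|\le n$. By (4), $\sigma^2(K)$ stays bounded as $\epsilon\to0$.

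For a competitor $C$, use its own block.

- In type 1, $v\ge1$, so the first term of (4) is at least $r-1$.
- In type 2, $Var(b\mid A=0,C)\ge\epsilon$, so the second term is at least $1/\epsilon$.
- In type 3, $Var(b\mid A=0,C)\ge1$, so the second term is at least $1/\epsilon^2$.
- In type 4, the block's factor of $\rho$ also has second moment $r$, and $v\ge\epsilon$. The first term is at least $\epsilon(r^2-1)$.

All four bounds diverge. Choose $\epsilon$ small, then add noise and apply Lemma 4. ∎

**Proof of Theorem 1.** Let $C$ be valid with core $K$. By Lemma 1 and Appendix A, the law of $(M,Y)$ given $(A,C)$ is its law given $(A,K)$. The form of the influence function then gives

$$\sigma^2(C)=c+\sum_a E\Big[\frac{h_a(K)}{\pi_a(C)}\Big],\tag{6}$$

where $h_a\ge0$ and $c$ are the same for all valid sets with core $K$.

Assume (i) and (ii). Put $B=bd_A(C)$ and $S=C'\cap An(\{A\}\cup B)$, so that $A\perp B\mid S$. Lemma 1 gives $A\perp K\mid B$. Adding $S$ to this conditioning set does not change the relevant moral graph, so $A\perp K\mid B\cup S$. Contraction and weak union yield $A\perp B\mid S\cup K$. Therefore

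$$\pi_a(C)=\pi_a(B\cup K),\qquad \pi_a(B\cup S\cup K)=\pi_a(S\cup K).$$

As in Rotnitzky and Smucler (2020), Jensen's inequality shows that enlarging the conditioning set cannot decrease the mean inverse propensity. Thus

$$E\Big[\frac1{\pi_a(C)}\Bigm|K\Big]\le E\Big[\frac1{\pi_a(B\cup S\cup K)}\Bigm|K\Big]=E\Big[\frac1{\pi_a(S\cup K)}\Bigm|K\Big]\le E\Big[\frac1{\pi_a(C')}\Bigm|K\Big].$$

With (6), this proves sufficiency.

If (i) fails, apply Theorem 2 with $K=core(C')$ and $L=1$. Treatment is independent of the covariates in that model, so (6) gives $\sigma^2(C')=\sigma^2(K)<\sigma^2(C)$.

If (ii) fails, Lemma 3 gives a sign $\xi$ at $A$ that is a function of $C$ and independent of $C'$. Let $A=1$ with probability $(2+\xi)/4$, let $M$ be a fresh fair sign, and put $Y=AM$. By (3), a set $Z$ has variance $E[1/\pi_0(Z)]+\kappa E[1/\pi_1(Z)]$. This equals $8(1+\kappa)/3$ for $C$ and $2(1+\kappa)$ for $C'$. Lemma 4 completes the proof. ∎

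**Proof of Corollary 1.** Theorem 1 and Lemma 1 give the equivalence of (a) and (b).

Under (b), the common core is valid and lies in every valid set, so it equals $C_\cap$. It separates $\{M,Y\}$ from each valid set, and hence from their union. Conversely, under (c), every valid $C$ has $core(C)\subseteq C_\cap$. Equality follows because the core is valid.

For computation, $V\in C_\cap$ exactly when no valid set lies in $W\setminus\{V\}$, and $V\in C_\cup$ exactly when some valid set contains $V$. Each question takes one ancestral test. ∎

**Lemma 5.** Condition 1 holds if $W\subseteq An(\{M,Y\})$. It also holds if $O_{tot}\subseteq W$, and then $O=O_{tot}$.

*Proof.* The first claim follows from the ancestral test.

For the second, let $E_T$ be the set of descendants of $A$ in $G$ that belong to $An(T)$, for $T=M,Y$. These two sets are disjoint, as shown in Appendix A. In the moral graph on $An(\{A,M,Y\}\cup W)$, each $E_T$ is connected, and its outside neighbors are exactly its pretreatment parents. The two parent sets have union $O_{tot}$. If they are measured, then $W$ is valid and they are its boundaries for $M$ and $Y$. ∎

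**Proof of Theorem 3.** *Step 1: the influence function of $F^*$.* Since $W$ is valid,

$$P(w,a,m,y)=P(w,a)\,P(m\mid a,o_M)\,P(y\mid a,m,o_Y).\tag{7}$$

Also $\theta=E[\eta(O)]$, where $\eta$ is the appropriate combination of the functions $\sum_mp_{a^*}(m\mid O_M)b_a(m,O_Y)$.

Two nonadjacent nodes of $H$ are separated in $\Gamma$ by the rest of $D$. By positivity and the Hammersley–Clifford theorem, the law of $D$ belongs to the log-linear model for $H$. So $F^*=\theta$ in every model.

Let $\Pi$ be orthogonal projection in $L^2(P)$ onto the span of functions of cliques of $H$. On positive laws, the fit $q$ exists, is smooth, and matches the expectations of these functions (Lauritzen, 1996). Differentiating these equations at a model shows that a score $s$ changes $q$ with score $\Pi s$. Consequently $F^*$ has influence function

$$\varphi^Y+\varphi^M+\Pi\eta-\theta.$$

Here, for a single term $\psi_{a,a^*}$ and with $\bar b(m,O_M)=E[b_a(m,O_Y)\mid O_M]$,

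$$\varphi^Y=\sum_m\frac{1(A=a,M=m)\,E[p_{a^*}(m\mid O_M)\mid O_Y]}{P(A=a,M=m\mid O_Y)}\{Y-b_a(m,O_Y)\},$$

$$\varphi^M=\frac{1(A=a^*)}{\pi_{a^*}(O_M)}\Big\{\bar b(M,O_M)-\sum_mp_{a^*}(m\mid O_M)\bar b(m,O_M)\Big\}.$$

For a contrast, take differences. These functions represent the derivatives of $E[\eta]$ with respect to the last two factors of (7). They have mean zero given $(W,A,M)$ and $(W,A)$ respectively. Hence

$$\sigma^2(F^*)=E[(\varphi^Y)^2]+E[(\varphi^M)^2]+Var(\Pi\eta).\tag{8}$$

*Step 2: what a valid triple uses.* By Condition 1 and Lemma 1, $O_T=bd_T(W\cap An(\{M,Y\}))$. So each member of $O_T$ is joined to $T$ in $\Gamma$ by a path containing no other covariate. The moral graphs for the three separations in Definition 4 all contain $\Gamma$. A valid triple therefore satisfies

$$O_M\perp\!\!\!\perp O_Y\mid S,\qquad O_M\perp\!\!\!\perp(A,O_Y)\mid Z_M,\qquad O_Y\perp\!\!\!\perp(A,O_M)\mid Z_Y.\tag{9}$$

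Take any positive law satisfying (7) and (9), whether or not it arises from $G$. The last two independences give

$$f(m,S)=E[p_{a^*}(m\mid O_M)\mid S],\qquad g(m,S)=E[b_a(m,O_Y)\mid S].$$

The first then shows that the two-stage formula $F$ equals $E[\eta]$ at that law.

*Step 3: a projection inequality.* Choose a minimal $S_0\subseteq S$ with $M\perp Y\mid S_0$. Then $S_0\subseteq D$, and $S_0$ separates $M$ from $Y$ in $\Gamma$. Let $D_1$ consist of the members of $D$ in the component of $M$ in $\Gamma\setminus S_0$, and let $D_2=D\setminus(D_1\cup S_0)$.

Then $D_1\perp\!\!\!\perp D_2\mid S_0$, $O_M\subseteq D_1\cup S_0$ and $O_Y\subseteq D_2\cup S_0$. Each clique of $H$ lies in one of these two unions. Put

$$\tilde\eta=E[\eta\mid O_M,S_0]+E[\eta\mid O_Y,S_0]-E[\eta\mid S_0].$$

By the conditional independence, $\eta-\tilde\eta$ has mean zero given $(D_1,S_0)$ and given $(D_2,S_0)$. It is thus orthogonal to $\tilde\eta$ and to all clique functions. It follows that

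$$Cov(\eta,\tilde\eta)=Var(\tilde\eta)\ge Var(\Pi\tilde\eta)=Var(\Pi\eta).\tag{10}$$

*Step 4: comparison.* Multiply the three factors of (7) by $e^{t\tilde\eta}/E[e^{t\tilde\eta}]$, $1+t\varphi^M$ and $1+t\varphi^Y$. The first multiplier is a function of $(O_M,S)$ times a function of $(O_Y,S)$. Because $S\subseteq Z_M\cap Z_Y$, it preserves all of (9). By Step 2, $F$ equals $E[\eta]$ along this path, with $\eta$ recomputed at each $t$.

The score of the path is $s=\varphi^Y+\varphi^M+\tilde\eta-\theta$. By Step 1 and (10), at $t=0$,

$$dF/dt=E[(\varphi^Y)^2]+E[(\varphi^M)^2]+Var(\tilde\eta)=E[s^2].$$

Now (5), (8) and (10) give $\sigma^2(F)\ge E[s^2]\ge\sigma^2(F^*)$. ∎

**Proof of Corollary 2.** Contraction, as in Lemma 1, shows that the triple is valid. By the paths in Step 2, every covariate set separating $M$ and $Y$ contains $O_M\cap O_Y$. So this is the only minimal separator, and $N=O$.

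Take $D=O$. Then $H$ is the union of the complete graphs on $O_M$ and $O_Y$. Its fitted law is $P(o_M)P(o_Y)/P(s)$, where $s$ is the value of $O_M\cap O_Y$. Hence $F^*$ is the stated two-stage formula. ∎

**Proof of Theorem 4.** If $N\subseteq D$, use Theorem 3 with the set $N$. Otherwise fix $V\in N\setminus D$.

In each case below we construct two systems $P,P'$ with the same law of $(W\setminus\{V\},A,M,Y)$, also after noise is added. Any formula $F$ based on $D$ has the same variance in both. We bound this variance below at $P'$ and exhibit a much smaller variance at $P$. Numerical bounds refer to the limit $\delta\to0$, using Lemma 4.

*Case 1: $V\in O_T$, for $T=M$ or $Y$.* By Lemma 1, $V$ lies in the $T$-boundary of $W\cap An(\{T\}\cup O_T)$. So $W\setminus\{V\}$ does not screen $T$ from $W$. Lemma 3 gives a sign $\xi$ at $T$ that is a function of $W$ and independent of $W\setminus\{V\}$. Let $A$ be independent of this system, and define $P$ as follows.

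- If $T=Y$, let $\pi_0=1/2$, let $M=A$ with probability $1-\epsilon$ and $1-A$ otherwise, and put $Y=A\xi$.
- If $T=M$, let $\pi_0=\epsilon$, let $M$ be $\xi$ reversed with probability $\epsilon$, and put $Y=AM$.

In both cases (4) gives $\sigma^2(W)\le5$.

Obtain $P'$ by using a fresh fair sign in place of $\xi$. In $P'$, the triple $(A,M,Y)$ is independent of $W$. Its law can be varied freely among models with this property, and $\theta$ is then given by (1) with $C=\emptyset$. Apply (5) with the influence function of that expression as the score. It shows that $\sigma^2(F)$ is at least the value of (4) for $C=\emptyset$. This value is at least $2(r-1)$ when $T=Y$, and at least $1/\epsilon$ when $T=M$. Both bounds diverge as $\epsilon\to0$.

*Case 2: $V\notin O$.* Then $V$ belongs to a minimal separator $S$. By minimality, $\Gamma$ has a path $M,v_1,\dots,v_k,Y$ that meets $S$ only at $V=v_i$. The nodes $v_1$ and $v_k$ are parents of $M$ and $Y$. Covariates that are such parents belong to $O$, so $1<i<k$.

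For $P'$, give each $v_j\ne V$ an independent fair sign $x_j$, and give $V$ two further independent fair signs $x,x'$. As in Lemma 3, compute $d_j=x_jx_{j+1}$, except that

$$d_{i-1}=x_{i-1}x,\qquad d_i=x'x_{i+1}.$$

Copy each $d_j$ along a directed path of $G^\circ$ to $M$ or to $Y$. Let $\xi_M$ be $x_1$ times the signs sent to $M$, and let $\xi_Y$ be $x_k$ times those sent to $Y$. Then $\xi_M\xi_Y=xx'$.

Let $A$ be an independent fair coin. When $A=0$, let $M$ be $\xi_M$ reversed with probability $1/4$. When $A=1$, let $M$ be a fresh fair sign. Put $Y=AM\xi_Y$.

Giving $(x,x')$ the law $(1+txx')/4$ produces a path with score $xx'$, along which $\psi_{1,0}=t/2$ and $\psi_{0,0}=\psi_{1,1}=0$. With noise, these means are polynomials in $t$ and $\delta$. So (5) gives a lower bound on $\sigma^2(F)$ that does not depend on $F$ and tends to $1/4$.

For $P$, replace $d_{i-1}$ and $d_i$ by fresh fair signs at the nodes that compute them. This leaves unchanged the joint law of everything except $x,x'$.

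We claim that $\xi_Y$ is a function of $W$ under $P$. Under $P'$, validity of $W$ makes $\xi_M$ and $\xi_Y$ independent given $W$, while their product is a function of $W$. Each is therefore a function of $W$. Since $Y\perp W\mid O_Y$, the sign $\xi_Y$ is a function of $O_Y$. As $V\notin O_Y$, this remains true under $P$.

Under $P$, reversing $x_1,\dots,x_{i-1}$ reverses $\xi_M$ and changes nothing held by $S$. So $\xi_M$ is fair given $S$, and by the same argument so is $\xi_Y$. For the valid triple $(S,W,W)$ we obtain

$$f(m,S)=\tfrac12,\qquad g(m,S)=0,\qquad b_a(m,W)=am\xi_Y,\qquad Y=b_A(M,W).$$

Every line of (3) vanishes. The variance of this two-stage formula thus tends to zero as $\delta\to0$, while that of every formula based on $D$ stays bounded away from zero. ∎
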